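# Optimal Control in Matrix-Valued Coefficients: A Short Proof of the Optimality Conditions under the $\mathcal H$-Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the first order optimality conditions of Kogut, Kupenko and Leugering for control in the coefficients of a monotone Dirichlet problem with exponent $p\ge2$. As in their theorem, the quasi-adjoint states are assumed to exist and to be bounded along segments of controls (the $\mathcal H$-property). Their non-degeneracy hypothesis on the states is not needed. We correct the source term of the adjoint and quasi-adjoint equations, and show by an example that the theorem is false as printed. The proof rests on the observation that for $p>2$ monotonicity forces the coefficient matrices to be diagonal.

**Keywords.** Control in coefficients, monotone operator, quasi-adjoint state, optimality system

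**Mathematics Subject Classification (2020).** 49K20, 35J70, 35J92.

## 1. Introduction

This note is concerned with necessary optimality conditions for the problem

$$\text{Minimize}\quad\Big\{I(y)=\int_\Omega|y-y_d|^p\,dx\Big\}\tag{1}$$

over the pairs $(\mathcal U,y)\in U_{ad}\times W_0^{1,p}(\Omega)$ such that

$$-\operatorname{div}\big(\mathcal U[(\nabla y)^{p-2}]\nabla y\big)+|y|^{p-2}y=f\quad\text{in }\Omega.\tag{2}$$

Here $2\le p<\infty$, $U_{ad}$ is a convex set of symmetric matrix fields, and $[\eta^{p-2}]=\operatorname{diag}\{|\eta_1|^{p-2},\dots,|\eta_N|^{p-2}\}$. For $p>2$ the linearization of (2) may degenerate, so the implicit function theorem is not available.

Kogut, Kupenko and Leugering [2, Theorem 5.6] derived an optimality system for (1), (2) by means of quasi-adjoint states, a notion they attribute to Serovajskij [7]. They assume a bound on these states, called the $\mathcal H$-property, and a hypothesis (H1) saying that every state is a "regular point" of the Lagrangian. Their sequel [3] treats diagonal matrices without the assumption on quasi-adjoint states, using convergence in variable spaces. Kupenko and Manzo [4] studied a scalar coefficient in the $p$-Laplacian and approached uniqueness of the adjoint state through the Hardy–Poincaré inequality.

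The proof in [2] has three parts. The Lagrangian is differentiated at regular points by binomial series. Strong convergence of the states is deduced from a weak closedness theorem for the set of admissible pairs. Finally, for each direction of variation, a weak limit of quasi-adjoint states is extracted and identified term by term, separately for $p\le3$ and $p>3$.

We replace these parts by elementary estimates. For $p>2$, every matrix admitted in [2] turns out to be diagonal (Lemma 2.1). One test function then gives convergence of the states. Moreover, the functional in the variational inequality is dominated by the degenerate energy of the adjoint equation, and a second test function gives convergence in that energy. Thus we need no regular points, no closedness theorem and no weak limits of quasi-adjoint states. The adjoint state is fixed at the outset, so it is the same for all directions.

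We retain from [2] the identity expressing the increment of the cost through a quasi-adjoint state. The same cancellation underlies the averaged adjoint method of Sturm [8] and of Laurain and Sturm [5, Theorem 2.1]. In that abstract theorem, the counterpart of our limit passage is an assumption. Energies weighted by the gradient of the state are also a known tool in quasilinear control; see Casas and Fernández [1].

One correction to the statement is unavoidable. In [2] the derivative of $|t|^p$ is written as $p|t|^{p-1}$ instead of $p|t|^{p-2}t$, and the adjoint equation [2, (37)] is printed with the source $p|y_0-y_d|$. With that source the theorem fails already for $p=2$ (Remark 5.4). We use the correct derivative throughout.

Sections 2 and 3 describe the admissible matrices and the control problem. Section 4 contains the estimates. In Section 5 we prove the corrected theorem for all $p\ge2$, under the $\mathcal H$-property and without (H1).

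## 2. Notation and preliminaries

Let $\Omega\subset\mathbb R^N$ be bounded and open, $2\le p<\infty$ and $q=\frac p{p-1}$. We write $\partial_0v=v$ and $\partial_iv=\partial v/\partial x_i$ for $1\le i\le N$. The space $V=W_0^{1,p}(\Omega)$ carries the norm given by $\|v\|^p=\sum_{i=0}^N\int_\Omega|\partial_iv|^p\,dx$, and $V^*=W^{-1,q}(\Omega)$. By convention, $|t|^0=1$ for all $t$.

The function $g(t)=|t|^{p-2}t$ is of class $C^1$, with $g'(t)=(p-1)|t|^{p-2}$. We recall the identity

$$(g(s)-g(t))(s-t)=\tfrac12\big(|s|^{p-2}+|t|^{p-2}\big)(s-t)^2+\tfrac12\big(|s|^{p-2}-|t|^{p-2}\big)(s^2-t^2),\tag{3}$$

which is checked by expansion (see [6]). Its last term is non-negative. We also use the standard continuity of superposition operators:

**(S)** If $\Phi\in C(\mathbb R)$ and $|\Phi(t)|\le C|t|^r$ with $0<r\le p$, then $u\mapsto\Phi(u)$ is continuous from $L^p(\Omega)$ to $L^{p/r}(\Omega)$.

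This follows from dominated convergence, since every convergent sequence in $L^p(\Omega)$ has an a.e. convergent subsequence with a majorant in $L^p(\Omega)$.

*Monotone matrices.* Fix $0<\alpha\le\beta$. As in [2], $M_p^{\alpha,\beta}(\Omega)$ consists of the measurable symmetric matrix fields $\mathcal U=[a_{ij}]$ with $|a_{ij}|\le\beta$ such that, a.e. in $\Omega$ and for all $\zeta,\eta\in\mathbb R^N$,

$$\big(\mathcal U([\zeta^{p-2}]\zeta-[\eta^{p-2}]\eta),\zeta-\eta\big)\ge0,\qquad\big(\mathcal U[\zeta^{p-2}]\zeta,\zeta\big)\ge\alpha\sum_{i=1}^N|\zeta_i|^p.\tag{4}$$

By continuity in $\zeta$ and $\eta$, the exceptional null set can be chosen independently of them.

**Lemma 2.1.** *If $p>2$, then every $\mathcal U\in M_p^{\alpha,\beta}(\Omega)$ is diagonal, with $\alpha\le a_{jj}\le\beta$ a.e.*

*Proof.* Let $i\ne j$ and $s\in\mathbb R$. Take $\eta=e_j$ and $\zeta=e_j+t(e_j+se_i)$. Since $g'(0)=0$,

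$$[\zeta^{p-2}]\zeta-[\eta^{p-2}]\eta=(p-1)te_j+o(t).$$

Divide the first inequality in (4) by $t^2$ and let $t\to0$. This gives $a_{jj}+sa_{ij}\ge0$ for every $s$, so $a_{ij}=0$. The second inequality with $\zeta=e_j$ gives $a_{jj}\ge\alpha$. □

## 3. The optimal control problem

Let $f\in V^*$ and $y_d\in L^p(\Omega)$. For $\mathcal U\in M_p^{\alpha,\beta}(\Omega)$, the weak form of (2) is

$$a_{\mathcal U}(y,v):=\int_\Omega\big(\mathcal U[(\nabla y)^{p-2}]\nabla y,\nabla v\big)\,dx+\int_\Omega g(y)v\,dx=\langle f,v\rangle\quad\forall v\in V.\tag{5}$$

The matrix $\mathcal U$ is symmetric and uniformly positive definite, and it is diagonal if $p>2$. Hence (5) is the Euler equation of the continuous, strictly convex and coercive functional $\frac1pa_{\mathcal U}(y,y)-\langle f,y\rangle$. It therefore has exactly one solution $y(\mathcal U)\in V$.

Let $U_{ad}$ be any nonempty convex subset of $M_p^{\alpha,\beta}(\Omega)$. This covers the set used in [2], which is defined by the constraints $\xi_1\le a_{ij}\le\xi_2$ and $\operatorname{div}u_i\in Q_i$, where the $u_i$ are the columns of $\mathcal U$ and the $Q_i\subset V^*$ are compact and convex. Indeed, these constraints and (4) are all convex in $\mathcal U$.

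A pair $(\mathcal U_0,y_0)$ is *optimal* if $\mathcal U_0\in U_{ad}$, $y_0=y(\mathcal U_0)$ and $I(y_0)\le I(y(\mathcal U))$ for all $\mathcal U\in U_{ad}$.

## 4. Auxiliary results

The Lagrangian of the problem is

$$\Lambda(\mathcal U,y,\lambda)=I(y)+a_{\mathcal U}(y,\lambda)-\langle f,\lambda\rangle.$$

To describe its derivative, we set

$$b_{\mathcal U,y}(\lambda,\varphi)=(p-1)\int_\Omega\Big\{\big([(\nabla y)^{p-2}]\mathcal U\nabla\lambda,\nabla\varphi\big)+|y|^{p-2}\lambda\varphi\Big\}\,dx,$$

$$\langle I'(y),\varphi\rangle=p\int_\Omega g(y-y_d)\varphi\,dx.$$

**Lemma 4.1.** *For all $\mathcal U\in M_p^{\alpha,\beta}(\Omega)$ and $y,\lambda,\varphi\in V$,*

$$\frac d{dt}\Big|_{t=0}\Lambda(\mathcal U,y+t\varphi,\lambda)=b_{\mathcal U,y}(\lambda,\varphi)+\langle I'(y),\varphi\rangle.$$

*The functional $I'(y)$ and the bounded bilinear form $b_{\mathcal U,y}$ depend norm-continuously on $(\mathcal U,y)\in L^\infty(\Omega;\mathbb R^{N\times N})\times V$.*

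*Proof.* The integrands are $C^1$ in $t$. For $|t|\le1$ their derivatives are bounded by a multiple of the integrable function $|y_d|^p+\sum_{i=0}^N(|\partial_iy|^p+|\partial_i\varphi|^p+|\partial_i\lambda|^p)$, so we may differentiate under the integral sign.

Continuity of $I'$ is (S) with $r=p-1$. Continuity of $b$ follows from (S) with $r=p-2$ and Hölder's inequality with exponents $\frac p{p-2},p,p$. For $p=2$ it is immediate, since $b$ does not depend on $y$. □

By the mean value theorem, for given $\mathcal U,y,y_0,\lambda$ there is a point $z=y_0+\varepsilon(y-y_0)$, $\varepsilon\in[0,1]$, such that

$$\Lambda(\mathcal U,y,\lambda)-\Lambda(\mathcal U,y_0,\lambda)=b_{\mathcal U,z}(\lambda,y-y_0)+\langle I'(z),y-y_0\rangle.\tag{6}$$

For $y\in V$ we introduce the weighted seminorm

$$|v|_y=\Big(\sum_{i=0}^N\int_\Omega|\partial_iy|^{p-2}|\partial_iv|^2\,dx\Big)^{1/2}.$$

**Lemma 4.2.** *Let $c=\frac12\min\{1,\alpha\}$ and $K=\max\{1,N\beta\}$. For all $\mathcal U\in M_p^{\alpha,\beta}(\Omega)$ and $y,v\in V$,*

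$$a_{\mathcal U}(y+v,v)-a_{\mathcal U}(y,v)\ge c\big(|v|_y^2+|v|_{y+v}^2\big)\ge2^{2-p}c\,\|v\|^p,\tag{7}$$

$$b_{\mathcal U,y}(v,v)\ge c\,|v|_y^2,\qquad|a_{\mathcal U}(y,v)|\le K\|y\|^{p/2}|v|_y.\tag{8}$$

*Proof.* For $p=2$ we have $|v|_y=\|v\|$, and the estimates express the ellipticity and boundedness of $\mathcal U$. For $p>2$, put $a_{00}=1$. Lemma 2.1 gives

$$a_{\mathcal U}(y,v)=\sum_{i=0}^N\int_\Omega a_{ii}\,g(\partial_iy)\,\partial_iv\,dx,\qquad b_{\mathcal U,y}(v,v)=\sum_{i=0}^N\int_\Omega a_{ii}\,g'(\partial_iy)\,|\partial_iv|^2\,dx.$$

Now (7) follows from (3) and $\max\{|s|,|t|\}\ge\frac12|s-t|$. The first estimate in (8) follows from $a_{ii}\ge c$. The second is the Cauchy–Schwarz inequality, with $|g(t)|=|t|^{p/2}|t|^{(p-2)/2}$. □

## 5. Optimality conditions

Let $(\mathcal U_0,y_0)$ be an optimal pair. We recall the notions of [2, Definitions 5.1 and 5.3].

**Definition 5.1.** Let $\mathcal U\in U_{ad}$ and $y=y(\mathcal U)$. A *quasi-adjoint state* $\psi=\psi(\mathcal U)$ is a solution of

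$$b_{\mathcal U,z}(\psi,\varphi)+\langle I'(z),\varphi\rangle=0\quad\forall\varphi\in V,\tag{9}$$

where $z$ is a point of the segment $[y_0,y]$ at which (6) holds with $\lambda=\psi$. The map $\mathcal U\mapsto\psi(\mathcal U)$ has the *$\mathcal H$-property* at $\mathcal U_0$ if, for each $\mathcal U\in U_{ad}$, the states $\psi(\mathcal U_0+\theta(\mathcal U-\mathcal U_0))$, $0\le\theta\le1$, exist and form a bounded subset of $V$.

The definition in [2] takes the intermediate point from the mean value formula without naming $\lambda$. The choice $\lambda=\psi$ is the one made in [2, (38), (39)]. Remark 5.3 shows that a multiplier fixed in advance serves equally well.

**Theorem 5.2.** *Let $2\le p<\infty$, $f\in W^{-1,q}(\Omega)$ and $y_d\in L^p(\Omega)$, and let $U_{ad}\subset M_p^{\alpha,\beta}(\Omega)$ be convex. Let $(\mathcal U_0,y_0)$ be an optimal pair, and assume the $\mathcal H$-property at $\mathcal U_0$. Then there is $\overline\psi\in W_0^{1,p}(\Omega)$ such that, for all $\mathcal U\in U_{ad}$ and $\varphi\in W_0^{1,p}(\Omega)$,*

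$$\int_\Omega\big((\mathcal U-\mathcal U_0)[(\nabla y_0)^{p-2}]\nabla y_0,\nabla\overline\psi\big)\,dx\ge0,\tag{10}$$

$$\int_\Omega\big(\mathcal U_0[(\nabla y_0)^{p-2}]\nabla y_0,\nabla\varphi\big)\,dx+\int_\Omega|y_0|^{p-2}y_0\varphi\,dx=\langle f,\varphi\rangle,\tag{11}$$

$$\begin{aligned}(p-1)\int_\Omega\big([(\nabla y_0)^{p-2}]\mathcal U_0\nabla\overline\psi,\nabla\varphi\big)\,dx&+(p-1)\int_\Omega|y_0|^{p-2}\overline\psi\varphi\,dx\\&=-p\int_\Omega|y_0-y_d|^{p-2}(y_0-y_d)\varphi\,dx.\end{aligned}\tag{12}$$

*Proof.* Relation (11) is the state equation. Set $\overline\psi=\psi(\mathcal U_0)$. For the control $\mathcal U_0$ we necessarily have $z=y_0$, so (9) is exactly (12).

To prove (10), fix $\mathcal U\in U_{ad}$ and define $\ell\in V^*$ by

$$\ell(v)=a_{\mathcal U}(y_0,v)-a_{\mathcal U_0}(y_0,v).$$

We must show that $\ell(\overline\psi)\ge0$. For $0\le\theta\le1$, let $y_\theta$, $z_\theta$ and $\psi_\theta$ be the state, the intermediate point and the quasi-adjoint state for $\mathcal U_\theta=\mathcal U_0+\theta(\mathcal U-\mathcal U_0)$. Write $b_\theta=b_{\mathcal U_\theta,z_\theta}$.

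*Step 1: the states.* Since $a_{\mathcal U}$ is affine in $\mathcal U$, the state equations give

$$a_{\mathcal U_\theta}(y_\theta,v)=\langle f,v\rangle=a_{\mathcal U_\theta}(y_0,v)-\theta\ell(v)\quad\forall v\in V.\tag{13}$$

Take $v=y_\theta-y_0$. By (7), $2^{2-p}c\,\|y_\theta-y_0\|^{p-1}\le\theta\|\ell\|_{V^*}$. Hence $y_\theta\to y_0$ and $z_\theta\to y_0$ in $V$ as $\theta\to0$.

*Step 2: the quasi-adjoint states.* Test (9) and (12) with $w_\theta=\psi_\theta-\overline\psi$ and subtract:

$$b_0(w_\theta,w_\theta)=(b_0-b_\theta)(\psi_\theta,w_\theta)+\langle I'(y_0)-I'(z_\theta),w_\theta\rangle.$$

By the $\mathcal H$-property, $\psi_\theta$ and $w_\theta$ are bounded in $V$. So the right-hand side tends to zero by Step 1 and Lemma 4.1. The two estimates in (8) now give first $|w_\theta|_{y_0}\to0$ and then $\ell(w_\theta)\to0$. Thus $\ell(\psi_\theta)\to\ell(\overline\psi)$.

*Step 3: the sign.* By (9), the right-hand side of (6) vanishes for $\lambda=\psi_\theta$. Together with (13), this yields

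$$I(y_\theta)=\Lambda(\mathcal U_\theta,y_\theta,\psi_\theta)=\Lambda(\mathcal U_\theta,y_0,\psi_\theta)=I(y_0)+\theta\ell(\psi_\theta).$$

Optimality gives $\ell(\psi_\theta)\ge0$ for $\theta>0$. By Step 2, $\ell(\overline\psi)\ge0$. □

The two closing remarks concern the wording of the statement in [2]. Neither is used in the proof above.

**Remark 5.3.** The theorem also holds if Definition 5.1 requires (6) for a fixed $\lambda\in V$ instead of $\lambda=\psi$. Only Step 3 changes. Put $h=y_\theta-y_0$ and

$$R_\theta(v)=a_{\mathcal U_\theta}(y_\theta,v)-a_{\mathcal U_\theta}(y_0,v)-b_\theta(v,h).$$

Formula (6) reads $I(y_\theta)-I(y_0)=\langle I'(z_\theta),h\rangle-R_\theta(\lambda)$. By (9) and (13), it follows that

$$0\le I(y_\theta)-I(y_0)=\theta\ell(\psi_\theta)+R_\theta(\psi_\theta-\lambda).$$

It therefore suffices to show that $\|R_\theta\|_{V^*}=o(\theta)$. For $p=2$ we have $R_\theta=0$, so let $p>2$.

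Set $E=(|h|_{y_0}^2+|h|_{y_\theta}^2)^{1/2}$. By (7), (13) and (8), $cE^2\le\theta|\ell(h)|\le C\theta E$, so $E=O(\theta)$. The functions

$$\rho_i=\int_0^1g'(\partial_iy_0+t\,\partial_ih)\,dt-g'(\partial_iz_\theta),\qquad0\le i\le N,$$

satisfy $|\rho_i|\le(p-1)(|\partial_iy_0|^{p-2}+|\partial_iy_\theta|^{p-2})$. They tend to zero in $L^{p/(p-2)}(\Omega)$ by Step 1, (S) and Minkowski's inequality. Lemma 2.1 and the inequalities of Cauchy–Schwarz and Hölder give

$$|R_\theta(v)|\le K\sum_{i=0}^N\int_\Omega|\rho_i|\,|\partial_ih|\,|\partial_iv|\,dx\le CE\max_i\|\rho_i\|_{L^{p/(p-2)}(\Omega)}^{1/2}\,\|v\|=o(\theta)\|v\|,$$

as required.

**Remark 5.4.** In [2, (37)] the right-hand side of (12) is printed as $p\int_\Omega|y_0-y_d|\varphi\,dx$. To see that this version is false, take

$$\Omega=(0,\pi),\quad p=2,\quad f=\sin x,\quad y_d=0,\quad\alpha=\xi_1=1,\quad\beta=\xi_2=2,\quad Q_1=\{0\}.$$

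The admissible controls are the constants $u\in[1,2]$, and $y(u)=\frac{\sin x}{1+u}$. The optimal pair is $u_0=2$, $y_0=\frac13\sin x$.

Every state and its derivative are non-zero a.e., so the characteristic functions in [2, Definition 4.1] tend to $1$ a.e. and (H1) holds. Since $\Lambda$ is quadratic in $y$, formula (6) holds with $z=\frac12(y_0+y(u))$ for every $\lambda$. As $z>0$, the missing sign in the derivative of the cost does not affect (9). Its solution is $\psi(u)=-\frac{2z}{1+u}$, so the $\mathcal H$-property holds too.

The printed adjoint equation is $-2\overline\psi''+\overline\psi=\frac23\sin x$, whose only solution in $V$ is $\overline\psi=\frac29\sin x$. For $u=1$, the left-hand side of (10) then equals $-\frac\pi{27}<0$. Equation (12) gives $\overline\psi=-\frac29\sin x$, for which (10) holds.

Finally, the proof of Theorem 5.2 uses only two facts about $I'$: it is continuous, and the same functional appears in (6) and (9). Suppose both relations are postulated with $|z-y_d|^{p-1}$ in place of $g(z-y_d)$, as in [2, (38), (39)]. Then the proof applies unchanged and gives (10)–(12) with the source $-p|y_0-y_d|^{p-1}$, which is the limit computed in [2, (45), (46)].

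## References

[1] Casas, E. and Fernández, L. A., Distributed control of systems governed by a general class of quasilinear elliptic equations. *J. Diff. Equ.* 104 (1993), 20–47.

[2] Kogut, P. I., Kupenko, O. P. and Leugering, G., Optimal control in matrix-valued coefficients for nonlinear monotone problems: optimality conditions I. *Z. Anal. Anwend.* 34 (2015)(1), 85–108.

[3] Kogut, P. I., Kupenko, O. P. and Leugering, G., Optimal control in matrix-valued coefficients for nonlinear monotone problems: optimality conditions II. *Z. Anal. Anwend.* 34 (2015)(2), 199–219.

[4] Kupenko, O. P. and Manzo, R., On optimality conditions for optimal control problem in coefficients for $\Delta_p$-Laplacian. *Bound. Value Probl.* 2014, Article 72.

[5] Laurain, A. and Sturm, K., Distributed shape derivative via averaged adjoint method and applications. *ESAIM Math. Model. Numer. Anal.* 50 (2016)(4), 1241–1267; arXiv:1509.01816.

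[6] Lindqvist, P., *Notes on the $p$-Laplace Equation.* Report 102. Jyväskylä: University of Jyväskylä 2006.

[7] Serovajskij, S. Ya., Variational inequalities in non-linear optimal control problems. *Methods Means Math. Modelling* 1 (1977), 156–169.

[8] Sturm, K., Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption. *SIAM J. Control Optim.* 53 (2015)(4), 2017–2039.
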